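# The cost of enforcing k-sparsity in unlabeled sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent alternating minimization algorithm for unlabeled sensing enforces an r-local permutation model in every update, but uses a k-sparse model only to initialize. We ask what it would cost to enforce k-sparsity. We study exact least squares, on worst-case data with $d$ covariates and $m$ views, over permutations that move at most $k$ of $n$ rows. We solve it deterministically in time $(2^k n^{\log k})^{O(dm)}$, up to a polynomial in the bit length, whereas exhaustive search visits about $n^k$ permutations. For $dm\ge2$ and $k\ge\max\{k_0,(dm)^4\}$, with $k_0$ an absolute constant, the exponent is matched in two senses. Constrained alternating minimization can have $n^{\Omega(dm\log k)}$ strict fixed points, and detecting cliques of size $\Omega(dm\log k)$ reduces to the problem. The problem is W[1]-hard in $k$ already with two covariates and one view, where the r-local problem takes polynomial time. For $d=m=1$, it is fixed-parameter tractable and polynomial-time equivalent to weighted exact matching in bipartite graphs.

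**Index Terms**—unlabeled sensing, k-sparse, r-local, parameterized complexity, exact matching

## I. INTRODUCTION

Unlabeled sensing [2] is linear regression in which the responses have been reordered. One observes $\mathbf B\in\mathbb R^{n\times d}$ and

$$\mathbf Y=\mathbf P^*\mathbf B\mathbf X^*+\mathbf W\in\mathbb R^{n\times m},\tag{1}$$

where the permutation $\mathbf P^*$ and the signal $\mathbf X^*$ are unknown. The permutation is *r-local* if it acts within known blocks of size $r$, and *k-sparse* if it moves at most $k$ rows. For i.i.d. Gaussian noise and the k-sparse model, the maximum likelihood estimator solves

$$\min_{\mathbf X,\ \mathbf P\ k\text{-sparse}}\ \|\mathbf Y-\mathbf P\mathbf B\mathbf X\|_F^2 .\tag{2}$$

Abbasi, Tasissa and Aeron [1] give one alternating minimization algorithm for both models. Its two modes are not symmetric. The r-local mode keeps every iterate r-local. The k-sparse mode starts at the identity and then optimizes over all permutations. We ask whether there is a computational reason for this difference, and how large it is.

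Least squares over all permutations is NP-hard when $d$ grows with $n$ [3], [4]. For fixed $d$ and $m=1$, it has a fully polynomial approximation scheme [4]. The constrained problem (2) is analyzed statistically in [5], and a local search method with guarantees under assumptions on the data is given in [6]. The work in [5] leaves open the complexity of (2) for $d=m=1$. We know of no earlier hardness result for (2) in fixed dimension, and no earlier exact algorithm for noisy data whose exponent of $n$ is sublinear in $k$.

### A. Contributions

1. We solve (2) in time $(2^kn^{\log k})^{O(dm)}$, up to a polynomial in the bit length (Theorem 1).
2. For $dm\ge2$, we reduce Clique to (2), which makes (2) W[1]-hard in $k$. For fixed $k\ge\max\{81^3,(dm)^4\}$, the clique size is $\Theta(dm\log k)$. In that range we also show, without any complexity assumption, that the worst-case number of strict fixed points of constrained alternating minimization has exponent $\Theta(dm\log k)$ (Theorem 2, Corollary 1).
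3. We show that a single constrained update, and the case $d=m=1$ of (2), are each equivalent to weighted exact bipartite matching (Theorem 3). Thus sorting with a limit on the number of moved items is as hard as that problem on arbitrary bipartite graphs.

The algorithm combines color coding [10], [11] with Gusfield's path doubling [12], which was used for nonlinear path objectives in [13]. The threefold recursion in Lemma 2 is inspired by the parametric shortest path lower bounds of Carstensen [14], Mulmuley and Shah [15], and Gajjar and Radhakrishnan [16]. Those works count optimal paths. Here the recursion must also verify a clique, use $\Theta(dm)$ parameters at once, and be realized by regression data. Encoding a hard problem on a parabola appears in Matsui's work on multiplicative programming [17].

All lower bounds concern worst-case noisy data. They do not apply to the Gaussian designs analyzed in [1].

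### B. Applications of the constrained estimator

In record linkage, $k$ bounds the number of mismatched records. The constraint matters statistically: unconstrained least squares can overfit even when $d=1$, whereas (2) is consistent for Gaussian designs when $d$ and $k\log(n/k)$ are $o(n)$ [5]. The number of covariates is often small in this application, so the fixed-dimensional case is a relevant one.

### C. Notation and definitions

The rows of $\mathbf B,\mathbf Y$ are rational vectors $\mathbf b_i,\mathbf y_i$, with entries of at most $\beta$ bits. Superscripts denote coordinates. $\Pi_{n,k}$ is the set of k-sparse permutations, $2\le k\le n$. A permutation $\pi$ pairs $\mathbf b_i$ with $\mathbf y_{\pi(i)}$, and

$$F(\mathbf X,\pi)=\sum_i\|\mathbf y_{\pi(i)}-\mathbf X^{\mathsf T}\mathbf b_i\|^2 .$$

Let $\mathbf X_\pi$ be the minimum-norm minimizer of $F(\cdot,\pi)$, and let $F^*(\pi)=F(\mathbf X_\pi,\pi)$. By orthogonality,

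$$F(\mathbf X,\pi)=F^*(\pi)+\|\mathbf B(\mathbf X-\mathbf X_\pi)\|_F^2.\tag{3}$$

The *sparse update* at $\mathbf X$ minimizes $F(\mathbf X,\cdot)$ over $\Pi_{n,k}$. A *strict fixed point* is a $\pi\in\Pi_{n,k}$ that is the only solution of the sparse update at $\mathbf X_\pi$.

## II. ALGORITHM

Define the linear forms $\gamma_{ij}(\mathbf X)=\mathbf b_i^{\mathsf T}\mathbf X(\mathbf y_j-\mathbf y_i)$. Then

$$F(\mathbf X,\pi)=F(\mathbf X,\mathrm{id})-2\sum_i\gamma_{i\pi(i)}(\mathbf X).\tag{4}$$

We call the sum in (4) the *gain* of $\pi$. For both models, we list enough permutations to contain one of maximum gain at every $\mathbf X$.

**Lemma 1.** *Let $\mathcal L\subseteq\mathcal P$ be sets of permutations. Suppose that, for a dense set of $\mathbf X$, $\mathcal L$ contains a minimizer of $F(\mathbf X,\cdot)$ over $\mathcal P$. Then this holds for every $\mathbf X$, and $\mathcal L$ contains a minimizer of $F^*$ over $\mathcal P$.*

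*Proof of Lemma 1.* The set of $\mathbf X$ at which a given permutation is optimal is closed. A finite union of closed sets that is dense is the whole space. If $\pi$ minimizes $F^*$ and $\pi'\in\mathcal L$ is optimal at $\mathbf X_\pi$, then $F^*(\pi')\le F(\mathbf X_\pi,\pi')\le F^*(\pi)$. ∎

### A. Enumeration for the r-local model

This case is standard, in the manner of [18], and is included for comparison. Cut $\mathbb R^{d\times m}$ along the hyperplanes on which two permutations of the same block have equal gain. There are at most $n(r!)^2$ of them, and one r-local permutation is optimal throughout each cell. Lemma 1 and the arrangement bound in the Appendix give time $(n\,r!)^{O(dm)}\beta^{O(1)}$.

For $m=1$, the optimal permutation depends only on the order of the numbers $\mathbf b_i^{\mathsf T}\mathbf x$. Then $n^2$ hyperplanes suffice, and the time is $n^{O(d)}\beta^{O(1)}$ for every $r$, including $r=n$.

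### B. Enumeration for the k-sparse model

We write permutations as walks. The states are $\varnothing$ and the pairs $(h,i)\in[n]^2$. A pair records the first and the current row of an unfinished cycle. Each step *visits* one row $j$, and has one of three forms:

- $\varnothing\to(j,j)$, with gain $0$;
- $(h,i)\to(h,j)$, with gain $\gamma_{ij}$;
- $(h,i)\to\varnothing$, with gain $\gamma_{ij}+\gamma_{jh}$.

A walk from $\varnothing$ to $\varnothing$ that visits distinct rows lists disjoint cycles. It encodes a permutation that moves exactly those rows and has the same gain. Every permutation other than the identity has such an encoding.

Fix a coloring $\chi:[n]\to[k]$. A walk has *type* $(A,u,v)$ if it goes from state $u$ to state $v$ in $|A|$ steps, and the colors of the visited rows form the set $A$. Such a walk visits distinct rows.

Algorithm 1 maintains cones in $\mathbb R^{d\times m}$, each with a table of walks. The *candidates* in round $0$ are the single steps. In round $\rho\ge1$, they are the concatenations of two stored walks with disjoint color sets and more than $2^{\rho-1}$ steps in total.

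**Algorithm 1** Sparse least squares

```
Input: B, Y, k
1: L ← {identity}
2: for each coloring χ in a k-perfect family do
3:    start with the whole space and an empty table
4:    for ρ = 0, ..., ⌈log₂ k⌉, and each current cone, do
5:       form the candidates of round ρ
6:       cut the cone along each hyperplane where two candidates tie
7:       in each piece, store the best candidate of each type
8:    add to L the permutations encoded by stored walks from ∅ to ∅
9: return the π in L with least F*(π), and X_π
```

**Theorem 1.** *Algorithm 1 solves (2) in time $(2^kn^{\log k})^{O(dm)}\beta^{O(1)}$. The number of strict fixed points is at most $(2^kn^{\log k})^{O(dm)}$. For $d=m=1$, the time is $2^{O(k)}(n\beta)^{O(1)}$.*

*Proof of Theorem 1.* We claim that after round $\rho$ the open cones have dense union, and that each table holds, for every realizable type with $1\le|A|\le2^\rho$, a walk of maximum gain throughout its cone.

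This is immediate for $\rho=0$. For $\rho\ge1$, split a walk of a new type after $2^{\rho-1}$ steps, and replace each part by the stored walk of the same type. The result is a candidate of the original type, and its gain is no smaller. After line 6, the order of the candidates' gains is constant on each piece. This proves the claim.

Every set of at most $k$ rows receives distinct colors under some $\chi$. Hence Lemma 1 applies with $\mathcal P=\Pi_{n,k}$. The list is therefore sufficient for (2), and it contains every strict fixed point.

Let $q_\rho$ be the maximum number of candidates per cone in round $\rho$. Then $q_0\le3n^3$. For $\rho\ge1$ and $z=2^{\rho-1}<k$,

$$q_\rho\le(n^2+1)^3(ek/z)^{2z}.\tag{5}$$

(5) counts three states and two color sets of size at most $z$. The sum of $z\log(ek/z)$ over powers of two below $k$ is $O(k)$. The number of cones per coloring is thus at most

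$$\prod_\rho(q_\rho^2+1)^{dm}=(2^kn^{\log k})^{O(dm)}.$$

Each cone contributes at most $2^k$ permutations, and there are $2^{O(k)}\log n$ colorings. Each cone is described by $2^{O(k)}n^{O(1)}$ strict inequalities, so the cuts can be made by linear programming within the stated time. For $d=m=1$, the only hyperplane is $\{0\}$, and there are at most two cones. ∎

## III. HARDNESS ANALYSIS

Both reductions use the encoding $\sigma(v)=v+(2N+1)v^2\le4N^3$ of $v\in[N]$. The sum $\sigma(u)+\sigma(v)$ determines $u+v$ and $u^2+v^2$. Therefore

$$\sigma(u)+\sigma(v)\ \text{ determines the multiset }\{u,v\}.\tag{6}$$

### A. At least two unknowns

Lemma 2 encodes cliques as the zeros of a function of $k-1$ integers. Lemma 3 realizes that function as a least-squares residual.

**Lemma 2.** *Let $D\ge1$, $\kappa\ge2$, $K=D\kappa$ and $k>8K^23^\kappa$. Given a graph on $[N]$, put $H=4(\kappa+1)N^3$. In time polynomial in $N$ and $k$, one can construct $\theta\in(0,1/2]$ and a function*

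$$\Phi(p)=\sum_{t=2}^{k-1}c_tp_{t-1}p_t+\sum_{t=1}^{k-1}f_t(p_t)-\|S(p)\|^2\tag{7}$$

*on $\{-H,\dots,H\}^{k-1}$, with rational data. Every $c_t$ is nonzero. The map $S$ is linear with values in $\mathbb Q^D$, and each $p_t$ enters at most one of its coordinates. Moreover:*

*(i) the zeros of $\Phi$ are in bijection with the ordered $K$-cliques, and $\Phi\ge\theta$ elsewhere;*

*(ii) distinct zeros $p,p'$ satisfy $\|S(p)-S(p')\|^2\ge\theta$.*

*Proof of Lemma 2.* **The word.** A *label* is a pair $(g,l)\in[D]\times[\kappa]$. A *letter* is a label with a sign. Let $W_{g,0}$ be the empty word. For $\xi=(g,l)$, define

$$W_{g,l}=W_{g,l-1}\,\xi^+\,W_{g,l-1}\,\xi^-\,W_{g,l-1},\qquad U_\xi^\pm=W_{g,l-1}\,\xi^\pm\,W_{g,l-1}.$$

Concatenate the blocks $U_\xi^+U_\zeta^+U_\zeta^-U_\xi^-$ over all ordered pairs of distinct labels. The resulting word has at most $4K^23^\kappa$ letters. For every $i<l$, each letter with label $(g,l)$ is immediately preceded and followed by a copy of $W_{g,i}$.

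The $\ell$-th letter, of sign $s_\ell$, receives an *entry* $q_\ell=p_{2\ell-1}$, an *exit* $q'_\ell=p_{2\ell}$, and a *digit* $j_\ell=s_\ell(q'_\ell-q_\ell)$. Any remaining variables are padding.

The *link terms* are $p_1^2$, together with $(p_{t+1}-p_t)^2$ whenever $p_t,p_{t+1}$ are not the two variables of one letter. When they all vanish, the word describes a walk on the integers that starts at $0$ and has steps $s_\ell j_\ell$. Call a label *consistent* if all its letters have the same digit.

**The function.** Put $\varepsilon=1/(16\kappa^2H^2k^2)$ and $\theta=\varepsilon^{2\kappa}/(2k^2)$. Fix $g$. Let $\operatorname{avg}_l$ denote the average over the letters with label $(g,l)$, and put $\mu_l=\operatorname{avg}_l j_\ell$.

For such a letter $\ell$ and $i<l$, let $\ell'$ and $\ell''$ be the unique letters $(g,i)^+$ in the copies of $W_{g,i}$ just before and just after $\ell$. Define

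$$R_{\ell,i}=s_\ell\,(j_{\ell''}q_{\ell''}-j_{\ell'}q_{\ell'}),\qquad S_g=\sum_l\varepsilon^l\mu_l,$$

$$\Phi_g=\sum_l\varepsilon^{2l}\operatorname{avg}_l j_\ell^2+2\sum_{i<l}\varepsilon^{i+l}\operatorname{avg}_lR_{\ell,i}-S_g^2 .$$

Let $\Phi$ be the sum of all $\Phi_g$, the link terms, and two *tests* in each block $(\xi,\zeta)$:

- add $1$ unless the exit of the central letter of $U_\xi^+$ lies in $\sigma([N])$;
- add $1$ unless the exit of the central letter of $U_\zeta^+$ equals $\sigma(u)+\sigma(v)$ for some edge $uv$.

This has the form (7). A link has $c_t=-2$. A letter with label $(g,i)$ receives the coefficient $-2\varepsilon^{2i}/\nu$ from its squared digit, where $\nu\le k$ is the number of letters with that label. The terms $R$ change this by at most $4\kappa\varepsilon^{2i+1}<\varepsilon^{2i}/k$. Hence every $c_t$ is nonzero.

**Consistency.** Expanding $S_g^2$ gives

$$\Phi_g=\sum_l\varepsilon^{2l}\operatorname{avg}_l(j_\ell-\mu_l)^2+2\sum_{i<l}\varepsilon^{i+l}\big(\operatorname{avg}_lR_{\ell,i}-\mu_i\mu_l\big).\tag{8}$$

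The last parenthesis has absolute value at most $8H^2$. Thus $\Phi_g\ge-1/(2k^2)$ always. If a link term is nonzero, it follows that $\Phi\ge1/2$.

Assume now that all link terms vanish. Suppose that $(g,1),\dots,(g,i)$ are consistent. By induction, every copy of $W_{g,i'}$ with $i'\le i$ ends where it starts. In particular, the letter $(g,i)^+$ in a copy of $W_{g,i}$ is entered at the starting position of that copy. Hence $q_{\ell'}=q_\ell$ and $q_{\ell''}=q'_\ell$, so

$$R_{\ell,i}=\mu_ij_\ell\qquad\text{for every letter }\ell\text{ with label }(g,l),\ l>i.\tag{9}$$

If all labels with first coordinate $g$ are consistent, (8) and (9) give $\Phi_g=0$. Otherwise, let $l_0$ be the least index such that $(g,l_0)$ is inconsistent. By (9), the terms of the second sum in (8) with $i<l_0$ vanish. At most $k$ integers that are not all equal have variance at least $1/k^2$. Therefore

$$\Phi_g\ge\frac{\varepsilon^{2l_0}}{k^2}-8\kappa^2H^2\varepsilon^{2l_0+1}=\frac{\varepsilon^{2l_0}}{2k^2}\ge\theta .$$

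**Cliques.** It remains to consider the case where every label $\xi$ is consistent, with digit $j_\xi$. Each block then starts and ends at $0$, and the tested exits are $j_\xi$ and $j_\xi+j_\zeta$. By (6), all tests pass exactly when $j_\xi=\sigma(v_\xi)$ for pairwise adjacent vertices $v_\xi$. Conversely, an ordered clique determines one such walk, and it stays in $[0,H]$. This proves (i).

At a zero, $\varepsilon^{-\kappa}S_g$ is the integer whose digits in base $1/\varepsilon$ are $j_{(g,1)},\dots,j_{(g,\kappa)}$. Distinct zeros therefore satisfy $\|S(p)-S(p')\|\ge\varepsilon^\kappa$, which proves (ii). ∎

**Lemma 3.** *Let $d\ge2$ and $D=(d-1)m$, and let $\Phi$ be as in Lemma 2. In time polynomial in $N$ and $k$, one can construct an instance of (2) with $n=(2H+1)(k-1)+4d-3$, and numbers $F_0$ and $\delta\in(0,1/2]$, with the following properties. There are distinct permutations $\pi_p\in\Pi_{n,k}$, one for each $p$, such that*

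$$\big|F(\mathbf X_{\pi_p},\pi_{p'})-F_0-\delta^2\big(\Phi(p')+\|S(p)-S(p')\|^2\big)\big|\le\delta^2\theta/4\tag{10}$$

*for all $p,p'$. Every other $\pi\in\Pi_{n,k}$ has $F^*(\pi)\ge F_0+1/2$.*

*Proof of Lemma 3.* Index the coordinates of $S$ by $(a,v)\in\{2,\dots,d\}\times[m]$. Let $p_t$ enter coordinate $(a_t,v_t)$ with coefficient $\alpha_t$, which may be zero. Define

$$u_1=1,\qquad u_t=-\frac{c_t}{2u_{t-1}},\qquad \varphi_t(x)=\tfrac12f_t(x)-u_t^2x^2 .$$

These numbers have polynomial bit length. Let $\Gamma\ge2$ be an integer upper bound on $n$, $m$, $1/\theta$ and all $|u_t|,|\alpha_t|,|\varphi_t(x)|$, also of polynomial bit length. In this proof, $O(\cdot)$ hides a fixed power of $\Gamma$. Let $\Lambda$ be a sufficiently larger fixed power of $\Gamma$, and put $\delta=\Lambda^{-2}$ and $R=\Lambda^4$.

**The rows.** Put $\eta_t^{(v)}=\#\{t'<t:v_{t'}=v\}$. Unspecified entries below are zero.

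- For $t\in[k-1]$ and $|x|\le H$, the *cluster row* $(t,x)$ has
$$y^{(1)}=t+\delta u_tx,\qquad b^{(1)}=y^{(1)}-\delta^2\varphi_t(x),\qquad y^{(v)}=\Lambda\eta_t^{(v)}\quad(v\ge2).$$
Its entry $b^{(a_t)}$ is $\alpha_tx$ if $v_t=1$, and $\alpha_tx/\Lambda$ otherwise.
- The *source row* has $\mathbf b=0$, $y^{(1)}=k$, and $y^{(v)}=\Lambda\eta_k^{(v)}$ for $v\ge2$.
- For each $a\ge2$ and each sign, two *anchor rows* have $\mathbf b=R\mathbf e_1\pm\mathbf e_a/(2\delta)$ and $\mathbf y=R\mathbf e_1$.

The cluster rows and the source form the *core*. Let $\pi_p$ be the $k$-cycle

$$\text{source}\to(1,p_1)\to\dots\to(k-1,p_{k-1})\to\text{source}.$$

Let $F_0$ be $k$ plus the sum of squares of columns $2,\dots,m$ of $\mathbf Y$.

The anchors contribute $\mathbf G_0=\operatorname{diag}(4(d-1)R^2,\delta^{-2},\dots,\delta^{-2})$ to $\mathbf G=\mathbf B^{\mathsf T}\mathbf B$. The core contributes a positive semidefinite matrix of norm $O(1)$. Hence

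$$\delta^{-2}\mathbf I\preceq\mathbf G_0\preceq\mathbf G\preceq(1+O(\delta^2))\mathbf G_0.\tag{11}$$

Let $\mathbf E_\pi$ be the residual matrix at $\mathbf X=\mathbf e_1\mathbf e_1^{\mathsf T}$. Let $\mathbf z_\pi$ be its first column, and put $\mathbf C_\pi=\mathbf B^{\mathsf T}\mathbf E_\pi$. Then $\mathbf X_\pi=\mathbf e_1\mathbf e_1^{\mathsf T}+\mathbf G^{-1}\mathbf C_\pi$, and

$$F^*(\pi)=F_0-k+\|\mathbf z_\pi\|^2-\|\mathbf G^{-1/2}\mathbf C_\pi\|_F^2.\tag{12}$$

**Other permutations.** Suppose first that $\pi$ pairs a core vector $\mathbf b_i$ with an anchor response. The first column $\mathbf x$ of $\mathbf X_\pi$ satisfies $\|\mathbf B\mathbf x\|=O(R)$, because $\mathbf B\mathbf x$ is a projection of the permuted first view. By (11), $\mathbf b_i^{\mathsf T}\mathbf x=O(\delta R)$. Row $i$ then has residual at least $R/2$. Since $F_0=O(\Lambda^2)$, we get $F^*(\pi)\ge R^2/4\ge F_0+1/2$.

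Otherwise, $\pi$ preserves the core, and $\mathbf E_\pi$ vanishes on the anchors. Then $\mathbf C_\pi=O(\Lambda)$, so the last term of (12) is $O(\delta)$. The core entries of $\mathbf z_\pi$ are within $O(\delta)$ of integers $\Delta_i$ that sum to $k$. Thus $\sum_i\Delta_i^2\ge k$, with equality only if every $\Delta_i$ is $0$ or $1$.

An unmoved cluster row has $\Delta_i=0$, and an unmoved source has $\Delta_i=k$. In the case of equality, the source is therefore moved, and the $k$ rows with $\Delta_i=1$ are all the moved rows. Following $\pi$ from the source shows that $\pi=\pi_p$ for some $p$. For every other $\pi$, (12) gives $F^*(\pi)\ge F_0+1-O(\delta)$.

**The cycles $\pi_p$.** Put $x_t=u_tp_t$, $x_0=x_k=0$, and $\varphi_0=0$. The $k$ moved rows have first residuals

$$1+\delta(x_{t+1}-x_t)+\delta^2\varphi_t(p_t),\qquad 0\le t<k.$$

All other entries of $\mathbf z_{\pi_p}$ are $O(\delta^2)$. In the sum of squares, the terms of order $\delta$ telescope. Hence

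$$\|\mathbf z_{\pi_p}\|^2=k+\delta^2\sum_{t=0}^{k-1}\big[(x_{t+1}-x_t)^2+2\varphi_t(p_t)\big]+O(\delta^3)=k+\delta^2\big(\Phi(p)+\|S(p)\|^2\big)+O(\delta^3).\tag{13}$$

The second equality in (13) uses the definitions of $u_t$ and $\varphi_t$.

Next let $a\ge2$. For $v\ge2$, we have $\sum_ib_i^{(a)}y_i^{(v)}=0$, because $x$ ranges over a symmetric interval in each cluster. Under $\pi_p$, the $v$-th response paired with row $(t,p_t)$ increases by $\Lambda$ if $v_t=v$, and is otherwise unchanged. So entry $(a,v)$ of $\mathbf C_{\pi_p}$ equals $S_{av}(p)$.

The residuals above show that entry $(a,1)$ equals $S_{a1}(p)+O(1/\Lambda)$. The first row of $\mathbf C_{\pi_p}$ is $O(\Lambda)$, and $\Lambda^2/R^2=\delta^2/\Lambda^2$. By (11),

$$\|\mathbf G^{-1/2}\mathbf C_{\pi_p}\|_F^2=\delta^2\big(\|S(p)\|^2+O(1/\Lambda)\big),$$

$$\|\mathbf B(\mathbf X_{\pi_p}-\mathbf X_{\pi_{p'}})\|_F^2=\|\mathbf G^{-1/2}(\mathbf C_{\pi_p}-\mathbf C_{\pi_{p'}})\|_F^2=\delta^2\big(\|S(p)-S(p')\|^2+O(1/\Lambda)\big).$$

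Substituting these estimates and (13) into (12) and (3) gives (10). ∎

**Theorem 2.** *Let $dm\ge2$. Put $D=(d-1)m$ if $d\ge2$, and $D=m-1$ if $d=1$. Let $\kappa\ge2$, $K=D\kappa$ and $k>8K^23^\kappa$. From a graph on $N$ vertices, one can construct in time polynomial in $N$ and $k$ an instance of (2) and a threshold $\tau$ such that:*

*(i) the minimum in (2) is at most $\tau$ if and only if the graph has a $K$-clique;*

*(ii) distinct ordered $K$-cliques give distinct strict fixed points.*

*For fixed $d,m,k$, the instance has $n=\Theta(N^3)$ and $\beta=O(\log N)$.*

*Proof of Theorem 2.* For $d\ge2$, use Lemma 3 with $\tau=F_0+\delta^2\theta/2$. Claim (i) follows from Lemma 2(i) and (10) with $p=p'$.

If $\Phi(p)=0$, then $F^*(\pi_p)\le F_0+\delta^2\theta/4$. For $p'\ne p$, Lemma 2 gives $\Phi(p')+\|S(p)-S(p')\|^2\ge\theta$. By (10),

$$F(\mathbf X_{\pi_p},\pi_{p'})\ge F_0+3\delta^2\theta/4 .$$

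Every remaining permutation has objective at least $F_0+1/2$ at every $\mathbf X$. This proves (ii).

For $d=1$, first construct the instance $(\mathbf B,\mathbf y)$ with $m$ covariates and one view. Let $\mathbf Q$ have orthonormal columns spanning the range of $\mathbf B$. Denote its rows by $\mathbf q_i$, and put $\mathbf w_\pi=\sum_i\mathbf q_iy_{\pi(i)}$. Then

$$F(\mathbf X_\pi,\pi')=\|\mathbf y\|^2+\|\mathbf w_\pi\|^2-2\langle\mathbf w_\pi,\mathbf w_{\pi'}\rangle .$$

Now use $\mathbf y$ as the sensing matrix and $\mathbf Q$ as the measurements. For the inverses of $\pi$ and $\pi'$, the corresponding objective value is $m-1+F(\mathbf X_\pi,\pi')/\|\mathbf y\|^2$. Inversion preserves $\Pi_{n,k}$, so both claims transfer. Their margins are at least $\delta^2\theta/(4\|\mathbf y\|^2)$, and they survive rounding $\mathbf Q$ to $O(\log\Lambda)$ bits.

For fixed $d,m,k$, all numerators and denominators in the construction are bounded by a power of $N$. ∎

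**Corollary 1.** *Fix $d,m$ with $dm\ge2$. Then (2) is W[1]-hard with parameter $k$. If $k\ge\max\{81^3,(dm)^4\}$ is also fixed, there is $K=\Theta(dm\log k)$, with absolute implied constants, such that:*

*(a) for infinitely many $n$, some instance has $\Omega(n^{K/3})$ strict fixed points;*

*(b) an algorithm for (2) with run time $O(n^\gamma\beta^{O(1)})$ yields an algorithm for $K$-Clique with run time $N^{O(\gamma+1)}$.*

*Proof of Corollary 1.* To test for a clique of size $K'\ge2$, take $\kappa=K'$, add $K-K'$ universal vertices, and take $k=8K^23^\kappa+1$. This is a parameterized reduction from Clique.

For fixed $k$ in the stated range, take $\kappa=\lfloor\log_{81}k\rfloor-1\ge2$. We have $D^2\le\sqrt k$ and $\kappa^23^\kappa\le9^\kappa\le\sqrt k/9$, so $8K^23^\kappa<k$. Since $dm/2\le D\le dm$, we get $K=\Theta(dm\log k)$. Applying Theorem 2(ii) to the complete graph gives (a). Theorem 2(i) gives (b). ∎

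**Remark.** Part (a) matches the exponent in Theorem 1 unconditionally. Part (b) matches the exponent of the run time if $K$-Clique requires time $N^{\Omega(K)}$. We state it as a reduction and do not invoke the exponential time hypothesis, whose refutation has recently been reported (see [21, Sec. 6]).

### B. One unknown

In *weighted exact matching* (WEM), the input is a bipartite graph with red and blue edges, integer edge weights in binary, and integers $\rho,\omega$. The question is whether some perfect matching has exactly $\rho$ red edges and weight at least $\omega$. The unweighted problem is due to [7]; see [8] for weighted variants.

A set of arcs in a directed multigraph is *balanced* if each vertex has equal in-degree and out-degree in that set. We first move WEM onto a graph whose arcs have a rigid geometry.

**Lemma 4.** *From a WEM instance, one can construct in polynomial time an integer $k$, integers $t_0,t_1,\dots$, and a weighted directed multigraph on points $(i,x)\in\mathbb Z_{\ge0}\times\mathbb Z$, with polynomially bounded coordinates. Every arc has the form*

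$$(i,x)\to(i+1,x+t_i)\qquad\text{or}\qquad(i+1,x)\to(i,x+t_i).\tag{14}$$

*Its balanced sets of exactly $k$ arcs have the same possible weights as the perfect matchings with $\rho$ red edges. Each original weight is placed on one arc, and all other arcs have weight zero.*

*Proof of Lemma 4.* We may assume that both sides have $\nu$ vertices and that $0\le\rho\le\nu$. Direct the edges from left to right, keeping their weights. Give blue edges length $1$ and red edges length $2$. Add a vertex $o$, an arc of length $\nu$ from $o$ to each left vertex, and an arc of length $1$ from each right vertex to $o$.

Balanced sets in this digraph correspond to matchings $M$, and have length $(\nu+2)|M|+\mathrm{red}(M)$. Hence the required perfect matchings are the balanced sets of length $\lambda=(\nu+2)\nu+\rho$.

Number the arcs $e=1,\dots,A$, and put $Z=2A+1$. Subdivide each arc by a new *midpoint*. Give its first half the *height* $e$, and its second half the height $Z\operatorname{len}(e)-e$. All heights are positive and distinct.

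Number the vertices of the subdivided digraph by $[N]$. Put $h_0=0$. If $i$ is the height of a half-arc $u\to v$, put $h_i=\sigma(v)-\sigma(u)$. For every other $i\ge1$ up to the largest height, put $h_i=4N^3$. Let $t_i=h_{i+1}-h_i$.

Each vertex $v$ has a *rising ray* of points $(i,2\sigma(v)+h_i)$ and a *falling ray* of points $(i,2\sigma(v)-h_i)$. Replace a half-arc $u\to v$ of height $I$ by a path of $2I$ new arcs. The path climbs the rising ray of $u$ to level $I$, and then descends the falling ray of $v$ to level $0$. The two rays meet at level $I$, and all arcs have the form (14). Put the weight of $e$ on the arc entering its midpoint at level $0$. Set $k=2Z\lambda$.

Distinct rising rays are disjoint, as are distinct falling rays. The rising ray of $u$ meets the falling ray of $v$ at level $i\ge1$ only if $\sigma(v)-\sigma(u)=h_i$. By (6), this happens only when $u\to v$ is the half-arc of height $i$. One of $u,v$ is then a midpoint, whose ray carries no arcs above level $i$. Consequently, a walk can turn from falling to rising only at level $0$.

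Every closed walk is therefore a sequence of excursions from level $0$. Each excursion realizes one half-arc, and its number of arcs is twice the height of that half-arc. Arcs on the rays of midpoints have multiplicity one, so a balanced set realizes each half-arc at most once.

A balanced set thus projects to a balanced set of the original digraph with the same weight. Its number of arcs is $2Z$ times the length of the projection. Conversely, every balanced set of the original digraph lifts, because each half-arc has its own path. ∎

**Theorem 3.** *With $k$ part of the input, the threshold versions of the following problems are equivalent under polynomial-time Turing reductions:*

*(a) WEM;*

*(b) the sparse update at a given $\mathbf X$;*

*(c) problem (2) with $d=m=1$.*

*The equivalence persists when (b) is restricted to $d=m=1$.*

*Proof of Theorem 3.* To reduce (b) to (a), give edge $ij$ of $K_{n,n}$ the weight $\gamma_{ij}(\mathbf X)$ and clear denominators. Color the edges with $i\ne j$ red, and try $\rho=0,\dots,k$.

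For $d=m=1$ and $\mathbf b\ne0$,

$$F^*(\pi)=\|\mathbf y\|^2-\Big(\sum_ib_iy_{\pi(i)}\Big)^2\Big/\|\mathbf b\|^2.\tag{15}$$

So (c) reduces to the sparse updates at $X=1$ and $X=-1$.

It remains to reduce (a) to (b) and (c). Let $M$ be one plus the sum of the absolute edge weights. We may assume $|\omega|\le M$. Put $\eta=1/(2M+1)$, and apply Lemma 4. If the multigraph has fewer than $k$ arcs, the answer is no.

Otherwise, create one row for each arc. For an arc from $(i,x)$ to $(i+s,x+t)$ with weight $w$, where $s=\pm1$, put

$$y=1+i+\delta x,\qquad b=1+i+s+\delta(x+t)+\tfrac12s\delta^2(\eta w-t^2).$$

Here $O(\cdot)$ hides a fixed polynomial in $M$ and the size of the graph, and $1/\delta$ is a sufficiently larger polynomial. Expanding the square gives

$$(b-y)^2=1+2\delta st+\delta^2\eta w+O(\delta^3).\tag{16}$$

Given $\pi\in\Pi_{n,k}$, choose a set $T$ of exactly $k$ rows that contains all moved rows. Then $\pi$ permutes $T$, and

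$$V(\pi):=F(1,\mathrm{id})-F(1,\pi)=\sum_{e\in T}(b_e-y_e)^2-\sum_{e\in T}(b_e-y_{\pi(e)})^2 .$$

If the head of some $e\in T$ and the tail of $\pi(e)$ lie on different levels, then $V(\pi)\le k-1+O(\delta)$.

Otherwise, each level contains equally many heads and tails of $T$. So $T$ has equally many rising and falling arcs between any two consecutive levels. By (14), the terms $2\delta st$ in (16) cancel. Hence

$$V(\pi)=k+\delta^2\big(\eta w(T)-J\big)+O(\delta^3),\tag{17}$$

where $J$ is the sum, over $e\in T$, of the squared difference between the second coordinates of the head of $e$ and the tail of $\pi(e)$.

The number $J$ is a nonnegative integer. If $J=0$, then $T$ is balanced. Conversely, every balanced $T$ of size $k$ admits a permutation that pairs each head with a tail at the same point, and so has $J=0$. If $J\ge1$, then $\eta w(T)-J\le\eta(\omega-1)$. By (17) and Lemma 4, the WEM instance is positive if and only if

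$$\max_{\pi\in\Pi_{n,k}}V(\pi)\ge k+\delta^2\eta(\omega-\tfrac12).$$

This is an instance of (b) with $d=m=1$. All entries $b_e,y_e$ are positive. By (15), $F^*(\pi)$ is therefore an explicit strictly decreasing function of $V(\pi)$, which gives an instance of (c). ∎

## IV. RESULTS

Table I collects the bounds. We report no experiments.

| Model | Regime | Run time | Hardness |
|---|---|---|---|
| r-local | $m=1$, any $r$ | $n^{O(d)}$ | |
| r-local | any $m$ | $(n\,r!)^{O(dm)}$ | |
| k-sparse | $d=m=1$ | $2^{O(k)}n^{O(1)}$ | equivalent to WEM |
| k-sparse | $dm\ge2$ | $(2^kn^{\log k})^{O(dm)}$ | W[1]-hard in $k$ |

TABLE I: Exact least squares on worst-case data. Polynomial factors in $\beta$ are omitted. The first two rows are standard.

**The two models.** In fixed dimension, the exponent of $n$ for the r-local model does not grow with $r$. For the k-sparse model with $dm\ge2$, it must grow with $k$ unless FPT = W[1]. With one view and two covariates, least squares over all $n!$ permutations takes polynomial time, but least squares over the k-sparse permutations is W[1]-hard.

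**The updates.** With one view, the r-local update is sorting. Enforcing k-sparsity in the same update amounts to solving WEM. This gives a worst-case reason for leaving the constraint out, as [1] does. Our fixed-point counts concern the constrained variant, not the algorithm of [1].

**Bit length.** The value $F^*(\pi)$ depends on $\pi$ only through $\sum_i\mathbf b_i\mathbf y_{\pi(i)}^{\mathsf T}$. The number of moved rows is one more linear function of the matching. By [9], for fixed $d,m$ and polynomially bounded integer entries, (2) can be solved in randomized polynomial time for all $k$. The hardness results accordingly use larger numbers, with the implied constant in $\beta=O(\log N)$ growing with $k$.

For binary entries, Theorem 3 identifies the question in [5] with the complexity of WEM. It does not decide that question. We know neither a polynomial algorithm nor an NP-hardness proof for WEM.

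## V. CONCLUSION

Exact least squares over k-sparse permutations can be solved with exponent $O(dm\log k)$ in the number of rows. For $dm\ge2$ and $k$ sufficiently large relative to $dm$, this exponent is attained by the number of strict fixed points, and it is optimal for the run time if $K$-Clique requires time $N^{\Omega(K)}$. With one unknown, the problem is equivalent to weighted exact bipartite matching. Two questions remain open: i) whether the factor $2^{O(dmk)}$ in Theorem 1 can be removed, and ii) whether the lower bounds persist under small random perturbations of the data.

## VI. APPENDIX

**Perfect hash families [11].** *For $k\le n$, one can construct in time $2^{O(k)}n^{O(1)}$ a family of $2^{O(k)}\log n$ maps $[n]\to[k]$ such that every set of at most $k$ elements is mapped injectively by some member.* Such a family is called $k$-perfect.

**Hyperplane arrangements [20].** *A set of $q$ hyperplanes cuts an open convex subset of $\mathbb R^p$ into at most $\sum_{i\le p}\binom qi\le(q+1)^p$ open cells.* For a rational polyhedral set, the cells can be listed by inserting one hyperplane at a time and testing both sides of each current cell by linear programming.

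**Clique [19].** *Deciding whether a graph has a $K$-clique is W[1]-complete with parameter $K$.*

**Nonlinear bipartite matching [9].** *Fix $q$. Given $q$ integer weight functions on the edges of $K_{n,n}$, written in unary, and an objective on $\mathbb Z^q$ presented by a comparison oracle, a perfect matching whose vector of total weights is optimal can be found in randomized polynomial time.*
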